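# Two-mode Networks: Must Events and Actors Share the Privacy Budget?

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge of a two-mode network contributes to the degrees of one event and one actor. The non-negative Laplace mechanism for weak edge differential privacy therefore spends half of the budget $\epsilon$ on each mode. We ask whether this division is necessary in the bipartite $\beta$-model with $n$ actors, and find a transition near $\epsilon=n^{-1/2}$. Above it, every mechanism must divide the budget, and the noise variance $4/\epsilon^2$ is asymptotically optimal. Below it, where privacy noise dominates sampling error, a single mechanism gives every node the variance $1/\epsilon^2$. This is the best possible even if the whole budget is spent on that node and all other parameters are known. No mechanism that reads only the degree sequence can improve on $4/\epsilon^2$, although the degree sequence is sufficient. These results give exact minimax constants for parameter estimation. When non-edges are also protected, a conflict between the modes reappears, and we determine the whole trade-off.

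**Keywords:** Degree sequence, Minimax constant, Sufficiency, Two-mode network, Weak edge differential privacy

## 1. Introduction

A two-mode network records which actors take part in which events. Participation is often sensitive, and a common way to protect it is to publish noisy degrees (Dwork et al., 2006; Hay et al., 2009). Wang et al. (2022) introduced weak edge differential privacy for such networks. It protects the presence of an edge but not its absence, like the one-sided notions of Kotsogiannis et al. (2020) and Takagi et al. (2022). Their mechanism adds independent non-negative geometric noise of rate $\epsilon/2$ to all degrees. If only one mode were released, rate $\epsilon$ would suffice. We ask whether releasing the second mode has to cost anything.

Inference from noisy degrees was developed by Karwa and Slavković (2016), Yan (2021) and Wang et al. (2022), while Chang et al. (2024) perturbed the edges. The closest optimality result is due to Mandal and Nandy (2026). They found minimax rates, up to constants and logarithmic factors, for private estimators based on degrees in one-mode and hypergraph $\beta$-models. Xia and Gu (2026) studied private inference for paired comparisons. Ferrando and Sheldon (2024) showed empirically that data-dependent releases of sufficient statistics can help in regression. None of these works determines the optimal constant or how the two modes compete.

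This paper makes three contributions. First, for $\epsilon$ below $n^{-1/2}$, up to logarithmic factors, we construct a weakly private release whose errors are asymptotically independent centered exponentials of rate $\epsilon$ in both modes. It is optimal for every node at once. Second, we prove that the budget must be divided if $\epsilon\gg n^{-1/2}$, or if the mechanism reads only the degrees. Reducing the data to the sufficient statistic thus multiplies the minimax risk by exactly four in the high privacy range. Third, when non-edges are protected at level $\lambda\epsilon$, we characterize all attainable pairs of log-concave error laws and all attainable pairs of risks. Ordinary edge differential privacy is the case $\lambda=1$.

Several of our tools are borrowed. The construction combines the exponential mechanism (McSherry and Talwar, 2007) with a distance test in the spirit of Dwork and Lei (2009). Its noise is modelled on the exponential gaps of rank-based particle systems (Pal and Pitman, 2008) and is analyzed by the cavity method (Talagrand, 2011). The usual normalization of the exponential mechanism doubles $\epsilon$, as does the general extension theorem of Borgs et al. (2018). That would cancel our gain, and avoiding it is the main difficulty. The lower bounds are related to the score attack (Cai et al., 2023) and to the volume method (Hardt and Talwar, 2010).

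Section 2 describes the model. Section 3 treats weak privacy, and Section 4 treats protected non-edges and parameter estimation. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. The two-mode network model

There are $m$ events, indexed by $i$, and $n$ actors, indexed by $j$. The letter $a$ denotes any of the $N=m+n$ nodes. Throughout, $m\le n$, $n/m=O(1)$ and $n\to\infty$. The affiliation matrix $X=(x_{ij})$ has independent Bernoulli entries with means
$$p_{ij}=\frac{e^{\theta_i+\theta_j}}{1+e^{\theta_i+\theta_j}},\qquad \theta\in\Theta=[-B,B]^N,$$
where $B>0$ is fixed. The degree sequence $g=g(X)\in\mathbb Z^N$ is sufficient. Write $\bar g(\theta)=\mathbb E_\theta g$ and $w_{ij}=p_{ij}(1-p_{ij})$. The Fisher information $V(\theta)=\bar g'(\theta)$ has diagonal entries $v_i=\sum_jw_{ij}$ and $v_j=\sum_iw_{ij}$, all of order $n$.

Let $\mathbf 1_\pm$ equal $1$ on events and $-1$ on actors. The identifiable parameter is $\theta^\circ$, the orthogonal projection of $\theta$ onto $\mathbf 1_\pm^\perp$.

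The *high privacy range* for $\epsilon=\epsilon_n$ is
$$(\log n)^2/n\ll\epsilon\ll(n\log n)^{-1/2}.\tag{1}$$
Up to logarithms, this is the range in which privacy noise dominates sampling error while consistent estimation remains possible.

## 3. Weakly private release of degrees

### 3.1 Privacy and risk

Let $\delta(X,X')$ be the number of entries in which two graphs differ.

**Definition 1.** Fix $\lambda\in[1,\infty]$. A mechanism $Q$ is *$(\epsilon;\lambda)$-private* if
$$e^{-\lambda\epsilon}Q(S\mid X')\le Q(S\mid X)\le e^{\epsilon}Q(S\mid X')\tag{2}$$
for every measurable $S$, whenever $X'$ is obtained from $X$ by deleting one edge. It is *weakly private* if this holds with $\lambda=\infty$. It is *degree-based* if $Q(\cdot\mid X)$ depends only on $g(X)$.

Weak privacy is the notion of Wang et al. (2022, Definition 1). They require that the graphs within distance one of $X$ that satisfy the upper inequality in (2) have no common edge. This holds exactly when all one-edge deletions of $X$ are among them. On graphs with $q$ edges, it is their $(\epsilon,q)$-weak edge differential privacy.

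For a sequence of releases $\tilde g\in\mathbb R^N$, define the standardized errors $\zeta_a=\epsilon(\tilde g_a-g_a)$ and the two risks
$$R_1=\limsup_n\sup_{\theta\in\Theta}\frac1m\sum_i\mathbb E_\theta\zeta_i^2,\qquad R_2=\limsup_n\sup_{\theta\in\Theta}\frac1n\sum_j\mathbb E_\theta\zeta_j^2 .$$

**Definition 2.** The sequence *attains* a pair of laws $(P_1,P_2)$ if, for every fixed $\ell$, the errors of any $\ell$ distinct nodes converge jointly to independent variables, with law $P_1$ for events and $P_2$ for actors. The convergence is in the quadratic Wasserstein distance $W_2$, uniformly in the nodes and in $\theta\in\Theta$.

Independent centered geometric noise with rates $c_1\epsilon$ and $c_2\epsilon$ in the two modes is weakly private when $c_1+c_2=1$. As $\epsilon\to0$, its risks are $c_1^{-2}$ and $c_2^{-2}$. The bias-corrected release of Wang et al. (2022) has $R_1=R_2=4$.

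### 3.2 A graph-dependent mechanism

A *kernel* is a $k\times k$ real matrix $\varphi$ with entries in $[-1,\lambda]$ and total sum zero, whose row means $r_1(s)$ and column means $r_2(t)$ are non-increasing and not identically zero. For weak privacy we use
$$\varphi(s,t)=k^2\,1\{s=t=1\}-1.\tag{3}$$

Fix a kernel and constants $\eta\in(0,1)$, $K\ge1$, $T>0$ and $A\ge3(k^2+2)/\eta$. Put
$$\epsilon_1=\epsilon/(1+5\eta),\qquad L=\lceil2\log A/(\eta\epsilon_1)\rceil .$$
Add fewer than $k$ isolated dummy nodes to each mode so that its size is divisible by $k$.

Suppose each mode is partitioned into groups of size $k$. A *labelling* $\sigma$ maps each group bijectively onto $\{1,\dots,k\}$. Let $\mathcal Y$ be the space of vectors that sum to zero on every group. For a real matrix $X$ and $y\in\mathcal Y$, define
$$H(X,y,\sigma)=\sum_{i,j}\varphi(\sigma_i,\sigma_j)x_{ij}-\sum_ir_1(\sigma_i)y_i-\sum_jr_2(\sigma_j)y_j,$$
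$$U(X,y)=\frac1K\log\sum_\sigma e^{K\epsilon_1H(X,y,\sigma)},\qquad Z(X)=\int_{\mathcal Y}e^{-U(X,y)}\,dy .$$

Call a graph *balanced* if $|\partial\log Z/\partial x_{ij}|\le\eta\epsilon_1$ at that graph for all $i,j$. Let $D(X)$ be the minimum of $L$ and the distance from $X$ to the unbalanced graphs. With the maximum taken over all graphs, set
$$Z^*(X)=\max_{X'}Z(X')e^{-\eta\epsilon_1\delta(X,X')},\qquad M(X)=\frac{Z(X)}{Z^*(X)}e^{\eta\epsilon_1D(X)}.$$

**Algorithm 1.**

1. Obtain $g^0$ by adding independent Laplace noise of scale $2/(\eta\epsilon_1)$ to $g$. Sort each mode by $g^0$ and cut it into consecutive groups of size $k$.
2. For each group $J$, obtain $t_J$ by adding fresh Laplace noise of the same scale to $\sum_{a\in J}g_a$.
3. With probability $A/(A+M(X))$, output $\tilde g=g^0$ and stop. Otherwise draw $y$ from the density $e^{-U(X,y)}/Z(X)$.
4. For $a\in J$, output $\tilde g_a=y_a+t_J/k$, clipped to $[g_a^0-T/\epsilon,\ g_a^0+T/\epsilon]$.

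**Lemma 1.** *For $\epsilon\le1$, Algorithm 1 is $(\epsilon;\lambda)$-private on the set of all graphs.*

To see where the gain comes from, consider (3). Replacing $\varphi(s,t)$ by $r_1(s)+r_2(t)$ would make the noise independent of the graph. That sum has minimum $-2$, so an edge would cost $2\epsilon_1$. The kernel has minimum $-1$, so an edge costs $\epsilon_1$. The difference between the two has zero row and column sums, and we show that on typical graphs it barely affects the noise at any fixed set of nodes.

### 3.3 Asymptotic properties

Let $\mathcal E$ be the law of a standard exponential variable minus one.

**Theorem 1.** *Assume (1).*

*(i) Algorithm 1 with kernel (3) and suitable slowly varying constants is weakly private and attains $(\mathcal E,\mathcal E)$. In particular, $R_1=R_2=1$.*

*(ii) For any weakly private releases, any $\theta^*=\theta_n^*\in\Theta$ and any nodes $a=a_n$,*
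$$\liminf_n\ \sup_{|t|\le(n\epsilon)^{-1/2}}\mathbb E_{\theta^*+t\mathbf e_a}\zeta_a^2\ge1,$$
*where $\mathbf e_a$ is the coordinate vector of $a$.*

The competitor in (ii) may know $\theta^*$ and may ignore all nodes but $a$. Part (i) matches all such competitors with one release. The next theorem shows that this requires both high privacy and access to the graph.

**Theorem 2.** *Consider weakly private releases with finite risks. Suppose that either*

*(a) $n^{-1/2}\ll\epsilon\ll1$, or*

*(b) condition (1) holds and the releases are degree-based.*

*Then*
$$R_1^{-1/2}+R_2^{-1/2}\le1.\tag{4}$$
*In case (a), this remains true if the risks are evaluated along any one sequence $\theta_n\in\Theta$.*

Independent geometric noise achieves every pair with equality in (4). Wang et al. (2022) assume $\epsilon\ge4(\log n/n)^{1/2}$, so in their range their release is optimal among all mechanisms as $\epsilon\to0$. Table 1 summarizes the two theorems.

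Table 1: The smallest value of $\max(R_1,R_2)$ under weak privacy.

| | Range (1) | $n^{-1/2}\ll\epsilon\ll1$ |
|---|---|---|
| Degree-based mechanisms | 4 | 4 |
| All mechanisms | 1 | 4 |

## 4. Protected non-edges and the resulting estimators

The *profile* of a law with density $f$ and distribution function $F$ is $I(u)=f(F^{-1}(u))$ for $0<u<1$. We set $I(0)=I(1)=0$. Centered log-concave densities correspond bijectively to profiles that are positive and concave on $(0,1)$ (Bobkov, 1996). With the convention $\infty\cdot0=0$, consider the condition
$$I_1(u)+I_2(u')\le(1-u)(1-u')+\lambda uu'\qquad\text{for all }u,u'\in[0,1].\tag{5}$$

**Theorem 3.** *Assume (1) and fix $\lambda\in[1,\infty]$.*

*(i) A pair of centered log-concave densities is attained by $(\epsilon;\lambda)$-private releases if and only if its profiles satisfy (5).*

*(ii) For any $(\epsilon;\lambda)$-private releases with finite risks, some such pair has variances at most $R_1$ and $R_2$, respectively.*

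For $\lambda=\infty$, condition (5) separates into $I_1(u)\le1-u$ and $I_2(u)\le1-u$. Equality on $(0,1)$ gives $\mathcal E$.

For finite $\lambda$, the best profile for events alone is $\min(\lambda u,1-u)$, with variance $1+\lambda^{-2}$. But taking $u=1/(1+\lambda)$ in (5) gives
$$\sup I_2\le\frac\lambda{1+\lambda}-I_1\Big(\frac1{1+\lambda}\Big).$$
So $R_1=1+\lambda^{-2}$ forces $R_2=\infty$. Weak privacy is the only member of the family under which both modes can be served optimally. Reading the graph still helps for finite $\lambda$. For example, the logistic profiles $I_1(u)=I_2(u)=u(1-u)$ satisfy (5) with $\lambda=1$. Their variance is $\pi^2/3$, against $8$ for the Laplace mechanism.

For an estimator $\hat\theta$, define risks and attainment through the errors $\hat\zeta_a=\epsilon v_a(\theta)(\hat\theta_a-\theta_a^\circ)$.

**Corollary 1.** *Assume (1). Theorems 1, 2(b) and 3 hold for estimators, with the attaining estimators obtained by post-processing the releases. In particular,*
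$$\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \max_a\ \epsilon^2v_a(\theta)^2\,\mathbb E_\theta(\hat\theta_a-\theta_a^\circ)^2$$
*tends to $1$ over all weakly private estimators, and to $4$ over the degree-based ones.*

## 5. Discussion

We have found the optimal constants on both sides of the transition, but not in the window from $(n\log n)^{-1/2}$ to $n^{-1/2}$. It would be interesting to know how the constant moves from $1$ to $4$ when $\epsilon\sqrt n$ is fixed. Our assumptions also exclude sparse networks and modes of very different sizes.

Algorithm 1 establishes what is statistically possible. We do not have a polynomial-time implementation or a rate of convergence. The constructions and lower bounds concern pure privacy, and allowing an additive slack in (2) may change the constants.

## Appendix A.

Constants $c,C$ may depend on $B$, the bound on $n/m$, and any fixed $\lambda$, $\ell$, tuning constants or test functions. All estimates are uniform in $\theta\in\Theta$. The symbol $\|\cdot\|_1$ denotes the sum of the absolute entries.

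### A.1 Proof of Lemma 1

Consider a group $J$ whose mode has means $r$, and values $\omega_a$ with order statistics $\omega_{(1)}\le\dots\le\omega_{(k)}$. Rearrangement and summation by parts give
$$\min_\sigma\sum_{a\in J}r(\sigma_a)\omega_a=-\sum_{s<k}\{r(1)+\dots+r(s)\}(\omega_{(s+1)}-\omega_{(s)}).\tag{6}$$
The partial sums are positive and $U\ge\epsilon_1\max_\sigma H$, so $Z$ is finite.

Steps 1 and 2 each change the log density by at most $\eta\epsilon_1$ between adjacent graphs. Fix their outputs. In Step 3, the density of $y$ is
$$\frac{e^{-U(X,y)+\eta\epsilon_1D(X)}}{Z^*(X)\,(A+M(X))}.\tag{7}$$
The derivative $\partial U/\partial x_{ij}$ is $\epsilon_1$ times an average of entries of $\varphi$. Adding an edge therefore changes $-U$ by an amount in $[-\lambda\epsilon_1,\epsilon_1]$. Since $|\varphi|\le k^2$, it changes $\log Z$ by at most $k^2\epsilon_1$. By construction, it changes each of $\log Z^*$ and $\eta\epsilon_1D$ by at most $\eta\epsilon_1$.

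It remains to control $A+M$. The function $U$ is jointly convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\log Z$ is concave. At a balanced $X$, its tangent plane gives $Z(X')\le Z(X)e^{\eta\epsilon_1\delta(X,X')}$ for all $X'$, so $Z^*(X)=Z(X)$.

If two adjacent graphs are both balanced, then $M=e^{\eta\epsilon_1D}$ at both, and $\log(A+M)$ changes by at most $\eta\epsilon_1$. Otherwise $D\le1$ at both, and $M\le3$ at both because $Z\le Z^*$. The change is then at most $3(k^2+2)\epsilon_1/A\le\eta\epsilon_1$.

This bounds the changes in both (7) and the stopping probability. Over all steps, adding an edge changes the log density by an amount in $[-(\lambda+5\eta)\epsilon_1,(1+5\eta)\epsilon_1]\subset[-\lambda\epsilon,\epsilon]$. ∎

### A.2 Proofs of attainability in Theorems 1 and 3

Put $\kappa=K\epsilon_1$ and $\chi(s,t)=\varphi(s,t)-r_1(s)-r_2(t)$. All row and column sums of $\chi$ vanish. For a real matrix $Y$, let
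$$\Gamma_Y(\sigma)=\sum_{i,j}\chi(\sigma_i,\sigma_j)Y_{ij},\qquad H_Y(z,\sigma)=\Gamma_Y(\sigma)-\sum_ir_1(\sigma_i)z_i-\sum_jr_2(\sigma_j)z_j .$$
Let $\nu_Y$ be the law of $(z,\sigma)$, with $z\in\mathcal Y$, whose density is proportional to
$$e^{\kappa H_Y(z,\sigma)}\Big(\sum_{\sigma'}e^{\kappa H_Y(z,\sigma')}\Big)^{-1-1/K}.$$

Let $\Pi$ subtract group means. Then $H(X,\Pi g+z,\sigma)=H_X(z,\sigma)$. So $z=y-\Pi g$ in Step 3 follows the $z$-marginal of $\nu_X$, and
$$\partial\log Z/\partial x_{ij}=-\epsilon_1\mathbb E_{\nu_X}\varphi(\sigma_i,\sigma_j).\tag{8}$$
Under $\nu_0$ the groups are independent, and by symmetry $\sigma$ is uniform. In particular, $\mathbb E_{\nu_0}\varphi(\sigma_i,\sigma_j)=0$.

**Lemma 2.** *For all real matrices $Y$ and $\Delta$, we have $d_{TV}(\nu_{Y+\Delta},\nu_Y)\le\mathbb E_{\nu_Y}e^{3\kappa|\Gamma_\Delta|}-1$.*

**Proof.** Take expectations under $\nu_Y$. Put $S=\kappa\Gamma_\Delta$ and $W=\mathbb E(e^{|S|}\mid z)$. The density $d\nu_{Y+\Delta}/d\nu_Y$ is proportional to $\rho=e^S\{\mathbb E(e^S\mid z)\}^{-1-1/K}$. Jensen's inequality gives $W^{-1}\le\mathbb E(e^S\mid z)\le W$, so $|\rho-1|\le e^{|S|}W^2-1$. Thus
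$$d_{TV}\le\mathbb E|\rho-1|\le\mathbb EW^3-1\le\mathbb Ee^{3|S|}-1.\qquad∎$$

**Lemma 3.** *Assume (1), and fix $\ell$ and the tuning constants. With probability $1-o(1)$ over $(X,g^0)$, we have $D(X)=L$, and the marginals of $\nu_X$ and $\nu_0$ on any $\ell$ groups are uniformly within $o(1)$ in total variation.*

**Proof.** We may assume $\ell\ge4$.

*Step 1: the mean matrix.* Put $s_a=e^{\theta_a}$, with $s_a=0$ for dummy nodes, so that $p_{ij}=s_is_j/(1+s_is_j)$. Let $a^*$ be the first node in the group of $a$. Since $\chi$ has zero margins, $\Gamma_p=\Gamma_{p'}$, where
$$p'_{ij}=p_{ij}-p_{i^*j}-p_{ij^*}+p_{i^*j^*},\qquad|p'_{ij}|\le C|s_i-s_{i^*}||s_j-s_{j^*}|.$$
Within a mode, $\bar g_a$ is a common function of $s_a$ with derivative at least $cn$ on $[0,e^B]$. Hence $|s_a-s_{a^*}|\le C(d_a+e_a)$, where
$$d_a=|g^0_a-g^0_{a^*}|/n,\qquad e_a=(|g_a^0-\bar g_a|+|g^0_{a^*}-\bar g_{a^*}|)/n .$$

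Hoeffding's inequality gives
$$\mathbb P\big(\|g-\bar g\|_\infty\le\sqrt{n\log n}\big)=1-o(1),\qquad\text{and}\quad\sqrt{n\log n}=o(1/\epsilon).\tag{9}$$
Adding the Laplace noise, with probability $1-o(1)$ we have $\|g^0-\bar g\|_\infty\le C\log n/\epsilon$ and $\|g^0-\bar g\|_1\le Cn/\epsilon$. Condition on such a $g^0$. Then $\max e_a\le C\log n/(n\epsilon)$ and $\sum e_a\le C/\epsilon$. Also $\sum d_a\le C$, because the groups are consecutive and $g^0$ has range $O(n)$.

We can therefore write $p'=\Delta'+\Delta''$, with both matrices determined by $(g^0,\theta)$, so that
$$|\Delta'_{ij}|\le Ce_ie_j,\qquad|\Delta''_{ij}|\le C(d_id_j+d_ie_j+e_id_j).$$
Each row and column of $\Delta'$ has absolute sum at most $C\log n/(n\epsilon^2)$. The matrix $\Delta''$ has bounded entries and $\|\Delta''\|_1\le C/\epsilon$.

*Step 2: removing a few groups.* Let $Y=X-p+\Delta'$ and select at most $\ell$ groups. Split $Y=Y^{\rm in}+Y^{\rm out}$, where $Y^{\rm in}$ keeps the $O(n)$ entries incident to the selected groups. The density of $\nu_{Y^{\rm out}}$ factorizes, so its marginal on these groups equals that of $\nu_0$. By Lemma 2, the corresponding marginal of $\nu_Y$ differs from it by at most
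$$\Psi=\mathbb E_{\nu_{Y^{\rm out}}}\exp(3\kappa|\Gamma_{Y^{\rm in}}|)-1.$$

Fix $X^{\rm out}$, which fixes $\nu_{Y^{\rm out}}$. First give $X^{\rm in}$ its unconditional product law. For each $\sigma$, the variable $S=\kappa\Gamma_{Y^{\rm in}}(\sigma)$ has mean $O(\log n/(n\epsilon))$ and is sub-Gaussian with variance proxy $Cn\epsilon^2$. Taking $q=(2\ell+2)\log N$ and using (1),
$$\|e^{3|S|}-1\|_{L^q}\le3\|S\|_{L^{2q}}\|e^{3|S|}\|_{L^{2q}}\le C\Big(\epsilon\sqrt{n\log n}+\frac{\log n}{n\epsilon}\Big)=:\gamma_n\to0 .$$
The inequalities of Minkowski and Markov give $\mathbb P(\Psi>e\gamma_n)\le N^{-2\ell-2}$.

The true law of $X^{\rm in}$ given $(g^0,X^{\rm out})$ has a density with respect to this product law. Its logarithm changes by at most $\epsilon$ in each of $O(n)$ coordinates. By the bounded differences bound for moment generating functions, the density has second moment at most $e^{Cn\epsilon^2}\le2$. By Cauchy–Schwarz, the true probability of $\Psi>e\gamma_n$ is at most $\sqrt2N^{-\ell-1}$. A union bound now shows that, with probability $1-o(1)$, all marginals of $\nu_Y$ on at most $\ell$ groups are within $e\gamma_n$ of those of $\nu_0$.

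*Step 3: nearby graphs.* On this event, take any graph $X'$ with $\delta(X,X')\le L$ and put $\Delta=\Delta''+X'-X$. Then $\nu_{X'}=\nu_{Y+\Delta}$, the entries of $\Delta$ are bounded, and $\|\Delta\|_1\le C/\epsilon$.

Under $\nu_0$, the product $\chi(\sigma_i,\sigma_j)\chi(\sigma_{i'},\sigma_{j'})$ has mean zero unless $i,i'$ share a group and $j,j'$ share a group. It involves at most four groups. Hence
$$\kappa^2\mathbb E_{\nu_Y}\Gamma_\Delta^2\le C\epsilon^2(\|\Delta\|_1+\gamma_n\|\Delta\|_1^2)\le C(\epsilon+\gamma_n).$$
Since $\kappa|\Gamma_\Delta|\le C$, Lemma 2 gives $d_{TV}(\nu_{X'},\nu_Y)=o(1)$ uniformly in $X'$. The assertion about marginals thus holds for every such $X'$, including $X$. By (8) all these graphs are balanced, so $D(X)=L$. ∎

**Lemma 4.** *Let $(P_1,P_2)$ be centered and log-concave, with profiles satisfying (5). For each $k\ge2$ there is a kernel with*
$$r_\iota(s)=k\{I_\iota(s/k)-I_\iota((s-1)/k)\},\qquad\iota=1,2.$$
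*Under $\nu_0$, the values of $\epsilon_1z$ at any $\ell$ distinct nodes converge in $W_2$ to the corresponding product of copies of $P_1$ and $P_2$. The limit is taken as $K\to\infty$ and then $k\to\infty$, uniformly in the nodes.*

**Proof.** The $r_\iota$ are non-increasing, are not identically zero, and sum to zero. By the feasibility theorem for flows (Gale, 1957), a matrix with these means and entries in $[-1,\lambda]$ exists if and only if
$$k\sum_{s\in S}r_1(s)+k\sum_{t\in S'}r_2(t)\le\lambda|S||S'|+(k-|S|)(k-|S'|)$$
for all $S,S'\subset\{1,\dots,k\}$. The left side is at most $k^2\{I_1(|S|/k)+I_2(|S'|/k)\}$, so (5) suffices. For $(\mathcal E,\mathcal E)$, the kernel (3) has the required means.

Groups are independent under $\nu_0$, so consider one group and drop $\iota$. The unnormalized density of $\omega=\epsilon_1z$ is within a factor $(k!)^{1/K}$ of the exponential of (6). As $K\to\infty$, its law therefore converges in $W_2$ to the exchangeable law with sum zero whose gaps $\omega_{(s+1)}-\omega_{(s)}$ are independent exponentials of rates $kI(s/k)$. We work under that law.

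Concavity gives $I(u)\ge c\min(u,1-u)$. Let $u$ be an independent uniform variable, $s=\lceil ku\rceil$ and $s_0=\lceil k/2\rceil$. Given $u$, the difference $\omega_{(s)}-\omega_{(s_0)}$ has variance at most $C/\min(s,k+1-s)$. Its mean is a Riemann sum converging to
$$\int_{1/2}^u\frac{dt}{I(t)}=F^{-1}(u)-F^{-1}(1/2),$$
and is bounded in absolute value by $C\{1+|\log(u(1-u))|\}$. Here $C$ does not depend on $k$. The difference therefore converges in $L^2$.

Averaging over $u$ and using $\sum\omega_a=0$ gives $\omega_{(s_0)}\to F^{-1}(1/2)$ in $L^2$. Thus $\omega_{(\lceil ku\rceil)}\to F^{-1}(u)$ in $L^2$. Finally, the ranks of $\ell$ nodes can be coupled with independent uniform ranks outside an event of probability at most $\ell^2/k$. Uniform integrability of the squares completes the proof. ∎

**Proof of Theorem 1(i) and of sufficiency in Theorem 3(i).** Use the kernel of Lemma 4. Privacy follows from Lemma 1. On the event in Lemma 3 we have $M(X)\ge A^2$, so the algorithm stops with probability at most $1/A$.

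Fix $\ell$ nodes. Let $\zeta_a^0=\epsilon(g_a^0-g_a)$, and let $\operatorname{clip}_a$ be the projection onto $[\zeta_a^0-T,\zeta_a^0+T]$. By Lemma 3 there is a coupling under which, outside an event of probability at most $1/A+o(1)$,
$$\zeta_a=\operatorname{clip}_a\{(1+5\eta)\omega_a+\epsilon\,l_a/k\}.$$
Here $\omega$ has the law of $\epsilon_1z$ under $\nu_0$, and $l_a$ is the noise added to the group of $a$ in Step 2. The two sides always differ by at most $2T$.

Couple $\omega$ with a vector $\zeta^*$ having the target product law, at the $L^2$ distance $\delta_{k,K}$ given by Lemma 4. Since clipping is 1-Lipschitz,
$$\|\zeta_a-\zeta_a^*\|_{L^2}\le C_0\Big(\eta+\frac1{\eta k}+\delta_{k,K}\Big)+\big\|(|\zeta_a^*|+|\zeta_a^0|-T)_+\big\|_{L^2}+2T\{A^{-1}+o(1)\}^{1/2}.$$
The constant $C_0$ depends only on the target laws, and $\zeta_a^0$ is Laplace with scale at most $12/\eta$. Choosing $\eta,k,K,T,A$ in this order makes the limit superior as small as desired. A diagonal choice of slowly varying constants gives attainment for all $\ell$.

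For fixed constants, clipping gives $\mathbb E\|\zeta\|_\infty^4\le C(\log n)^4$. By (1), a sufficiently slow diagonal choice also ensures
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\zeta\|_\infty^4=o(n^2\epsilon^2).\qquad∎\tag{10}$$

### A.3 Proofs of the lower bounds in Theorems 1 and 3

A *test function* is a smooth function on $\mathbb R$ with compactly supported derivative. These functions have a countable dense subset in the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Write $P\psi=\int\psi\,dP$ and $|t|_\lambda=t_++\lambda t_-$. Let $q(\tilde g\mid X)$ be the density of the release with respect to $\sum_XQ(\cdot\mid X)$.

**Lemma 5.** *Let $\epsilon\to0$ and let the release be $(\epsilon;\lambda)$-private. Let $f:\mathbb R^2\to\mathbb R$ be bounded with two bounded derivatives, and assume $f\ge0$ if $\lambda=\infty$. Put $\mathcal Df=\partial_1f+\partial_2f-|f|_\lambda$. Let $G(X,\tilde g)\ge0$ be bounded and change by $O(\epsilon/n)$ when one entry of $X$ changes. Then, uniformly in $i,j$ and $\theta\in\mathbb R^N$,*
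$$\mathbb E_\theta[G\,\mathcal Df(\zeta_i,\zeta_j)]\le-\frac1\epsilon\,\mathbb E_\theta\Big[G\,f(\zeta_i,\zeta_j)\frac{x_{ij}-p_{ij}}{w_{ij}}\Big]+o(1).\tag{11}$$

**Proof.** Condition on all entries but $x_{ij}$, and use superscripts for its value. With $h=Gf(\zeta_i,\zeta_j)$, the expectation on the right equals
$$\int(h^1q^1-h^0q^0)=\int(h^1-h^0)q^1+\int h^0(q^1-q^0).$$
For a fixed output, adding the edge lowers $\zeta_i$ and $\zeta_j$ by $\epsilon$. So $h^1-h^0=-\epsilon G(\partial_1f+\partial_2f)+o(\epsilon)$. By (2), the last integral is at most $\epsilon\int|h^0|_\lambda q^0+O(\epsilon^2)$.

The inequality $q^1\le e^\epsilon q^0$ implies $\int|q^1-q^0|=O(\epsilon)$. Both terms can therefore be replaced by expectations over $x_{ij}$ and the output, at a cost $o(\epsilon)$. Rearranging gives (11). ∎

**Lemma 6.** *Suppose $c>0$ and $P\psi'\le cP\psi$ for all test functions $\psi\ge0$. Then $P$ is the convolution of an exponential law of rate $c$ with a probability measure. In particular, $\operatorname{Var}P\ge c^{-2}$, and its density is at most $c(1-F)$.*

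**Proof.** The distribution $\mu=P+P'/c$ is non-negative, hence a measure. Smooth cutoffs show that its mass is one. The only finite measure solving this differential equation is the stated convolution. Integrating the equation over $(x,\infty)$ gives the density bound. ∎

*Priors.* Under (1), choose $b\to\infty$ so slowly that $b\le\log n$ and $b^2(\log n)^2=o(n\epsilon)$. Given $\theta^*\in\Theta$, write
$$\theta_a=\theta_a^*+\frac{\xi_a}{\epsilon v_a(\theta^*)}.$$
The *full prior* makes the $\xi_a$ independent Laplace variables of scale $b$. The *one-node prior* does so for one coordinate and sets the others to zero. Under either prior, $\|\xi\|_\infty\le2b\log n$ with probability tending to one. Uniformly on $\|\xi\|_\infty\le3b\log n$, Taylor's theorem gives
$$\epsilon\{\bar g_a(\theta)-\bar g_a(\theta^*)\}=\xi_a+\sum_{a'}\frac{w_{aa'}(\theta^*)}{v_{a'}(\theta^*)}\xi_{a'}+o(1),\tag{12}$$
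where $a'$ runs over the other mode. Under either prior, the sum is $O_p(b/\sqrt n)$.

The score for $\theta_a$ is $g_a-\bar g_a(\theta)$. For a randomized coordinate $a$ and any bounded $h(X,\tilde g)$, integration by parts gives
$$\big|\mathbb E[h\,(g_a-\bar g_a(\theta))]\big|\le\|h\|_\infty\,\epsilon v_a(\theta^*)/b=o(n\epsilon).\tag{13}$$

**Proof of Theorem 1(ii).** Use the one-node prior. Apply (11) to each potential edge at $a$, with $G=1$ and $f=\psi(\zeta_a)\ge0$. Multiply by $w_{ij}/v_a(\theta^*)$, sum, and integrate over the prior. The ratio $v_a(\theta)/v_a(\theta^*)$ is bounded and tends to one in probability. So (13) gives $\mathbb E(\psi'-\psi)(\zeta_a)\le o(1)$.

The prior concentrates on the segment in the theorem. Along a subsequence of bounded risk, $\zeta_a$ is therefore tight. Every limit law has variance at least one by Lemma 6, and Fatou's lemma finishes the proof. ∎

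*Limit pairs.* Let $\hat P_1,\hat P_2$ be the empirical distributions of the errors in the two modes. Use either a fixed sequence $\theta_n\in\Theta$ or the full prior at $\theta^*=0$, which concentrates on $\Theta$. Finite risks imply tightness. Along a subsequence, $(\hat P_1,\hat P_2)$ thus converges in law to a random *limit pair* $(P_1,P_2)$, and
$$\mathbb E\operatorname{Var}P_\iota\le R_\iota.\tag{14}$$

For $f$ as in Lemma 5, put $\Phi_f=(\hat P_1\otimes\hat P_2)\mathcal Df$. Changing one entry of $X$ changes $\Phi_f$ by $O(\epsilon/n)$, so $G=(\Phi_f)_+$ is allowed in (11). If $\mathbb E(\Phi_f)_+^2\to0$, then
$$(P_1\otimes P_2)\mathcal Df\le0\quad\text{almost surely}.\tag{15}$$

**Proof of the remaining parts of Theorem 3.** Use the full prior at zero. Take $f(x,x')=\psi_1(x)+\psi_2(x')$ with test functions $\psi_\iota$, non-negative if $\lambda=\infty$, and take $G=(\Phi_f)_+$. Multiply (11) by $4w_{ij}$, average over $i,j$, and integrate over the prior. The weights are at most one and tend to one in probability, so the left side is $\mathbb E(\Phi_f)_+^2+o(1)$. On the right,
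$$\sum_{i,j}f(\zeta_i,\zeta_j)(x_{ij}-p_{ij})=\sum_i\psi_1(\zeta_i)(g_i-\bar g_i)+\sum_j\psi_2(\zeta_j)(g_j-\bar g_j).$$
By (13), the right side tends to zero. By (15) and separability, almost surely for all such $\psi_1,\psi_2$,
$$P_1\psi_1'+P_2\psi_2'\le\iint|\psi_1(x)+\psi_2(x')|_\lambda\,dP_1(x)\,dP_2(x').\tag{16}$$

If $\lambda=\infty$, Lemma 6 gives $I_\iota(u)\le1-u$, which is (5). It also gives $R_\iota\ge1$, so (ii) holds with $(\mathcal E,\mathcal E)$.

If $\lambda<\infty$, setting one test function to zero gives $|P_\iota\psi'|\le\lambda P_\iota|\psi|$. Thus $P_\iota$ has an absolutely continuous density with $|f_\iota'|\le\lambda f_\iota$, and this density is positive everywhere. In (16), let $\psi_1$ and $\psi_2$ approximate $1\{x>F_1^{-1}(u)\}$ and $-1\{x'\le F_2^{-1}(u')\}$. This gives (5) for interior $u,u'$, and limits give the boundary cases.

The variance of a law with profile $I$ is
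$$\int_0^1\!\!\int_0^1\frac{\min(u,u')-uu'}{I(u)I(u')}\,du\,du',$$
which is convex and decreasing in $I$. Replace each random profile by its expectation, and then by its least concave majorant. Both operations preserve (5), the second because the right side of (5) is affine in each variable. By Jensen's inequality and (14), the resulting centered log-concave laws have variances at most $R_1$ and $R_2$. This proves (ii).

Finally, if a pair is attained, asymptotic pairwise independence makes it the limit pair. It therefore satisfies (5). ∎

### A.4 Proofs for Theorem 2

We show in each case that a limit pair almost surely satisfies
$$\frac{P_1f_1'}{P_1f_1}+\frac{P_2f_2'}{P_2f_2}\le1\quad\text{for all positive test functions }f_1,f_2.\tag{17}$$
This suffices. The suprema $c_1,c_2\ge0$ of the two ratios then satisfy $c_1+c_2\le1$, and Lemma 6 gives $(\operatorname{Var}P_\iota)^{-1/2}\le c_\iota$. Jensen's inequality and (14) yield (4).

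**Case (a).** Fix $\theta_n\in\Theta$. Average (11) over $i,j$, with $f(x,x')=f_1(x)f_2(x')$ and $G=(\Phi_f)_+$. The matrix $\Xi=((x_{ij}-p_{ij})/w_{ij})$ has independent, centered, uniformly bounded entries. Its expected operator norm is therefore $O(\sqrt n)$ (Vershynin, 2018, Section 4.4). Hence
$$\mathbb E(\Phi_f)_+^2\le\frac{C\,\mathbb E\|\Xi\|_{\rm op}}{\epsilon\sqrt{mn}}+o(1)=O\Big(\frac1{\epsilon\sqrt n}\Big)+o(1)\to0.$$
Now (15) and separability give (17).

**Case (b).** We first compare the output densities at different degree sequences. Call an integer sequence *central* if its two modes have equal sums, its event degrees are $n/2+o(n)$, and its actor degrees are $m/2+o(n)$, uniformly.

By the Gale–Ryser theorem (Gale, 1957), a non-negative integer sequence with equal sums is realizable if, for every $s$, the $s$ largest event degrees sum to at most $\sum_j\min(g_j,s)$. For a central sequence this is immediate when $s\le\min_jg_j$ or $s\ge\max_jg_j$. In between, the two sides are asymptotic to $mn/4$ and $mn/2$. A realization can also contain any prescribed edge $(i,j)$: choose the neighbors of $i$ to include $j$, and apply the same argument to the remainder.

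If $g'\le g$ coordinatewise and both are central, we can pass from $g$ to $g'$ by repeatedly lowering one degree in each mode. Each step is realized by an edge deletion. A degree-based weakly private mechanism therefore satisfies
$$q(\tilde g\mid g)\le\exp\Big\{\epsilon\sum_i(g_i-g_i')\Big\}\,q(\tilde g\mid g').\tag{18}$$

Use the full prior at zero, with density $\pi(\xi)$. Put $\zeta'=\epsilon(\tilde g-\bar g(0))-\xi$. By (9) and (12), $\zeta'$ has the same limit pair as $\zeta$. From now on, $\hat P_1,\hat P_2$ refer to $\zeta'$.

Fix test functions $\psi_1,\psi_2$ and $\gamma>0$. Put $\Sigma=\hat P_1\psi_1+\hat P_2\psi_2$, and let $\mathcal O$ be the event
$$\inf\psi_1+\hat P_2\psi_2>\gamma,\qquad\inf\psi_2+\hat P_1\psi_1>\gamma,\qquad\hat P_1\psi_1'+\hat P_2\psi_2'>\Sigma+\gamma.\tag{19}$$
We claim that $\mathbb P(\mathcal O)\to0$. For a fixed output $\tilde g$ and a small constant $\tau>0$, define
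$$\xi_i'=\xi_i-\tau(n/m)\psi_1(\zeta_i'),\qquad\xi_j'=\xi_j-\tau\psi_2(\zeta_j').$$
The map $\xi\mapsto\xi'$ is a diffeomorphism, and $\pi(\xi)\le e^{o(n)}\pi(\xi')$. On $\mathcal O$, its Jacobian determinant $\mathcal J$ satisfies
$$\log\mathcal J\ge\tau n(\Sigma+\gamma)-C\tau^2n.$$

Call $g$ *typical* for a parameter if the bound in (9) holds. Suppose that $\mathcal O$ holds, $\|\xi\|_\infty\le2b\log n$, $g$ is typical for $\xi$, and $g'$ is typical for $\xi'$. By (12), both sequences are central, and
$$\epsilon(g_i-g_i')=\tau\frac nm\{\psi_1(\zeta_i')+\hat P_2\psi_2\}+o(1),\qquad\epsilon(g_j-g_j')=\tau\{\psi_2(\zeta_j')+\hat P_1\psi_1\}+o(1).$$
These differences are positive by (19). So (18) applies, with exponent $\tau n\Sigma+o(n)$. Averaging over typical $g$ and $g'$ gives
$$\pi(\xi)\,\mathbb E_\xi[q(\tilde g\mid g);\ g\text{ typical}]\le e^{-\tau\gamma n+C\tau^2n+o(n)}\,\pi(\xi')\,\mathbb E_{\xi'}[q(\tilde g\mid g')]\,\mathcal J .$$
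Integrate over the pairs $(\xi,\tilde g)$ under consideration and change variables. The right side integrates to at most $e^{-\tau\gamma n+C\tau^2n+o(n)}$, which tends to zero for small $\tau$. The excluded events have probability $o(1)$, so the claim follows.

Conditions (19) define an open set of pairs of measures. The limit pair therefore almost surely avoids these sets for all rational $\gamma$ and a countable dense family of test functions, and hence for all test functions. If (17) failed, the choice $\psi_\iota=f_\iota/(P_\iota f_\iota)-1/2$ would satisfy (19) for some $\gamma>0$. This proves (17). ∎

### A.5 Proof of Corollary 1

*Lower bounds.* Given $\hat\theta$, form the release
$$\tilde g_a=\bar g_a(\theta^*)+v_a(\theta^*)\{\hat\theta_a-(\theta^*)^\circ_a\}.$$
It inherits privacy, and it is degree-based if $\hat\theta$ is. Under either prior, projecting $\theta-\theta^*$ changes each standardized coordinate by $O_p(b/\sqrt n)$. By (9) and (12),
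$$\zeta_a=\{1+o_p(1)\}\hat\zeta_a+o_p(1)$$
uniformly in $a$. The two kinds of errors thus have the same limit laws and limit pairs, and the preceding proofs apply.

*Upper bounds.* We first approximate the pseudoinverse $V^+$, in the manner of Wang et al. (2022, Lemma 3). Let $V$ be any matrix with quadratic form $\sum_{i,j}w_{ij}(h_i+h_j)^2$, where $c\le w_{ij}\le1/4$. Its kernel is spanned by $\mathbf 1_\pm$. Separating the mean of each mode shows that $V\ge cn$ on $\mathbf 1_\pm^\perp$.

Write $V=V_d+V_o$ for its diagonal and off-diagonal parts, and let $\mathsf P$ project onto $\mathbf 1_\pm^\perp$. From $VV^+=V^+V=\mathsf P$ we get
$$V^+=V_d^{-1}\mathsf P-V_d^{-1}V_o\mathsf PV_d^{-1}+V_d^{-1}V_oV^+V_oV_d^{-1}.$$
The rows of $V_o$ have Euclidean norm $O(\sqrt n)$. Hence $V^+-V_d^{-1}$ has entries $O(n^{-2})$, and $\|V^+\|_{\infty\to\infty}\le C/n$.

Take a release that attains a centered pair and satisfies (10). Let $\theta^0$ minimize $\|\tilde g-\bar g(\cdot)\|_\infty$ over $\{\theta^\circ:\theta\in\Theta\}$, and set
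$$\hat\theta=\theta^0+V(\theta^0)^+\{\tilde g-\bar g(\theta^0)\}.$$
Put $d=\tilde g-\bar g(\theta)$. We have $\bar g(\theta^0)-\bar g(\theta)=\bar V(\theta^0-\theta^\circ)$, where $\bar V$ is the average of $V$ along the segment. So $\|\theta^0-\theta^\circ\|_\infty\le C\|d\|_\infty/n$. The matrices $\bar V$, $V(\theta^0)$ and $V(\theta)$ therefore differ by $O(\|d\|_\infty)$ in the norm $\|\cdot\|_{\infty\to\infty}$. Using $V_1^+-V_2^+=V_1^+(V_2-V_1)V_2^+$, we obtain
$$\hat\theta-\theta^\circ=V(\theta)^+d+O(\|d\|_\infty^2/n^2).$$
Consequently
$$\hat\zeta_a=\epsilon d_a+\sum_{a'}c_{aa'}\,\epsilon d_{a'}+O\Big(\frac{\|\epsilon d\|_\infty^2}{n\epsilon}\Big),$$
with deterministic coefficients $c_{aa'}=O(1/n)$.

By Hoeffding's inequality and (1), $\|\epsilon d-\zeta\|_\infty\to0$ in $L^4$. The remainder thus vanishes in $L^2$ by (10). So does the sum, because attainment gives bounded second moments and $\max_{a\ne a'}|\mathbb E\zeta_a\zeta_{a'}|\to0$. Hence $\hat\theta$ attains the same pair.

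This applies to Algorithm 1. It also applies to centered geometric noise of rate $\epsilon/2$, which gives the degree-based constant $4$. The lower bounds hold along every subsequence, so the two minimax limits follow. ∎
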